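# The Query Complexity of Best Arm Identification with $m$-Constrained Quantum Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

In best arm identification (BAI), a learner must find the best of $K$ arms with error probability at most $\delta$. Wang et al. (2025) introduced a quantum oracle that reaches $m$ arms per query, and proved nearly matching instance-dependent bounds for algorithms that keep one fixed partition of the arms. We determine the query complexity over all algorithms, for every $m$, every profile of gaps and every $\delta\le 1/20$. It is an explicit max–min expression in the gaps, up to a factor $\operatorname{polylog}(K)\log\log(1/\Delta)$ that does not depend on $\delta$, where $\Delta$ is the smallest gap. With $L=\log(1/\delta)$, the worst case is $\tilde\Theta\big((K/\sqrt m+\sqrt{KL}+KL/m)/\Delta\big)$, in place of the earlier $\tilde O\big(KL/(\sqrt m\,\Delta)\big)$. Even at constant $\delta$, the previous upper and lower bounds each improve by a factor $\tilde\Omega(\sqrt m)$ on some instances.

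## 1 Introduction

Best arm identification is the basic pure exploration problem for multi-armed bandits (Mannor and Tsitsiklis 2004). There are $K$ arms with unknown means $\mu_1>\mu_2\ge\dots\ge\mu_K$, presented in an unknown order. The learner must name the best arm with probability $1-\delta$, and its cost is the number of queries. This cost is governed by $L=\log(1/\delta)$ and the gaps $\Delta_k=\mu_1-\mu_k$, with the convention $\Delta_1=\Delta_2$.

Wang et al. (2025) proposed the *$m$-constrained quantum oracle*, which queries a chosen set of $m$ arms in superposition. It interpolates between the weak oracle ($m=1$) and the strong oracle ($m=K$). Their algorithm `Q-Part` fixes a partition $\mathfrak B$ into blocks of size $m$. Up to a factor $\operatorname{polylog}(K/(\delta\Delta_2))$, it costs

$$\Phi(\mathfrak B)=\sum_{\mathcal S\in\mathfrak B}\sqrt{\sum_{k\in\mathcal S}\Delta_k^{-2}}.$$

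They give a lower bound $\Omega(\Phi(\mathfrak B))$ for algorithms confined to the same partition, and a smaller bound for general algorithms. Neither lower bound grows with $L$.

This leaves the complexity of the problem open. A learner could put the hard arms into common blocks, but it must first pay to learn which arms are hard. It could also use overlapping blocks, which turns out to make high confidence much cheaper. Both effects are captured by the following quantity. For ranks $2\le b\le a\le K$, let

$$H(a,b)=\sum_{k=1}^{a}\frac1{\Delta_{\max(k,b)}^2},$$

and define

$$\Gamma_L=\max_{2\le a\le K}\ \min_{2\le b\le a}\left\{\sqrt{\Big(b+L+\frac am\Big)H(a,b)}+\frac{L\,(1+a/m)}{\Delta_b}\right\}.\tag{1}$$

The expression in braces is the price of reducing $a$ candidates to fewer than $b$. The learner chooses the target $b$, and the most expensive $a$ is the bottleneck.

Our contributions are as follows.

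- We give an algorithm, `Q-Sieve`, that knows nothing about the gaps and uses $\tilde O(\Gamma_L)$ queries (Theorem 1).
- We prove that every algorithm needs $\tilde\Omega(\Gamma_L)$ queries on every instance with means in $[1/4,3/4]$, on average over the order of the arms (Theorem 2). The algorithm may choose its sets adaptively and keep quantum memory.
- We deduce the worst-case complexity, and exhibit instances on which each earlier bound is off by $\tilde\Omega(\sqrt m)$ (Section 4).

In our bounds a tilde hides powers of $\log K$ and one factor $\log\log(1/\Delta_2)$. It never hides a dependence on $\delta$.

| | Wang et al. (2025) | This paper |
|---|---|---|
| Upper bound | $\Phi(\mathfrak B)\operatorname{polylog}\frac K{\delta\Delta_2}$ | $\tilde O(\Gamma_L)$ |
| Lower bound, all algorithms | $\Omega\Big(\sum_k\Delta_k^{-2}\big/\sqrt{\sum_{k\le m}\Delta_k^{-2}}\Big)$ | $\tilde\Omega(\Gamma_L)$ |
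| Worst case, gaps $\ge\Delta$ | $\Omega\big(\frac K{\sqrt m\Delta}\big)$ and $\tilde O\big(\frac{KL}{\sqrt m\Delta}\big)$ | $\tilde\Theta\Big(\frac1\Delta\big(\frac K{\sqrt m}+\sqrt{KL}+\frac{KL}m\big)\Big)$ |

Table 1: Query complexity of BAI with the $m$-constrained oracle.

**Related Works.** For the strong oracle, Casalé et al. (2020) introduced the problem, and Wang et al. (2021) showed that the complexity is $\sqrt{\sum_k\Delta_k^{-2}}$ up to logarithms. For the weak oracle it is $L\sum_k\Delta_k^{-1}$ up to logarithms (Wang et al. 2025; Hu, Hu, and Zhou 2026). Formula (1) agrees with both, and at $m=1$ the earlier algorithms have smaller logarithmic factors than ours. We know of no improvement on Wang et al. (2025) for intermediate $m$. Cho et al. (2024) study Boolean search under a similar bound on the size of a query. Buhrman et al. (1999) found the $\sqrt{KL}$ rate for unconstrained Boolean search.

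Our algorithm builds on several known ideas. These are variable-time search (Ambainis 2006), Zeno-type interrogation (Kwiat et al. 1995; Lin and Lin 2014), batch codes (Ishai et al. 2004), and binary search with a margin (Lin and Tong 2020). We also use truncation of control registers to low Hamming weight (Cleve et al. 2009), and a linear combination of unitaries followed by one round of amplification (Berry et al. 2015).

Our lower bound uses the adversary inequality with query weights (Ambainis 2000; Belovs and Yolcu 2023). It swaps arms in a permuted instance, as Simchowitz, Jamieson, and Recht (2017) do classically. Its single-arm confidence bound follows the polynomial and truncation arguments of Mande and de Wolf (2026) and Liu, Li, and Lui (2026).

The new ingredients are formula (1), the threshold subroutine of Lemma 3, and the chain argument in Appendix C.3 that charges an algorithm for regrouping.

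## 2 Model

### 2.1 Preliminaries

Means lie in $(0,1)$ and the best arm is unique. The analysis indexes arms by rank, while the algorithm sees arbitrary labels. An algorithm is *$\delta$-correct* if on every instance it outputs a wrong arm with probability at most $\delta$. We assume $K\ge2$, $1\le m\le K$ and $\delta\le1/20$, and write

$$J=\lceil\log_2K\rceil+1,\qquad n=2^J\ge 2K.$$

Logarithms are natural unless a base is shown. All implicit constants are absolute.

If $X$ is a sum of independent indicators with mean $\lambda$, we use the standard bounds

$$\Pr(X\ge t)\le2^{-t}\ \ (t\ge6\lambda),\qquad\Pr(X\le\lambda/2)\le e^{-\lambda/8},\qquad\Pr(X\ge t)\le\lambda^t\ \ (t\in\mathbb N).\tag{2}$$

### 2.2 Quantum Oracles

Arm $k$ has a one-qubit unitary $U_k$ with $U_k|0\rangle=\sqrt{1-\mu_k}\,|0\rangle+\sqrt{\mu_k}\,|1\rangle$. For a set $\mathcal S$ of at most $m$ arms, let

$$O^{(\mathcal S)}=\sum_{k\in\mathcal S}|k\rangle\langle k|\otimes U_k+\sum_{k\notin\mathcal S}|k\rangle\langle k|\otimes I.$$

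A query applies $O^{(\mathcal S)}$ or its inverse. The set $\mathcal S$ is classical and may depend on earlier measurement outcomes. Quantum memory persists between queries, and all other operations are free.

The upper bound holds for any such $U_k$ and never uses an index outside $\mathcal S$. The lower bound holds already when $U_k$ is the rotation by $\theta_k=\arcsin\sqrt{\mu_k}$. Up to a known gate, this is the oracle in the lower bounds of Wang et al. (2025).

## 3 BAI with $m$-Constrained Quantum Oracle

We first present the subroutines, then the algorithm, and then the two bounds. Proofs are in the appendix.

### 3.1 Key Quantum Subroutines

**Polynomial transformations.** An *$\eta$-ramp on $[x,y]$* is a real polynomial from $[0,1]$ to $[0,1]$ that is at most $\eta$ for $\mu\le x$ and at least $1-\eta$ for $\mu\ge y$.

**Lemma 1** (Gilyén et al. 2019, Corollary 18 and Lemma 25 of the full version).

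1. *Let $p$ be a real polynomial of degree at most $d$ with $|p|\le1$ on $[0,1]$. There is a two-qubit circuit $V_p$ with $\langle0|V_p|0\rangle=p(\mu_k)$. It alternates $d$ calls to $U_k$ with $d$ calls to $U_k^\dagger$, and its other gates depend only on $p$.*
2. *For $x<y$ and $0<\eta<1/2$, there is an $\eta$-ramp on $[x,y]$ of degree $O(\log(1/\eta)/(y-x))$.*

Part 1 is singular value transformation with the even polynomial $p(t^2)$. Part 2 is a shifted approximation of the sign function. If $x<0$ or $y>1$, a constant polynomial suffices.

**Batched queries.** Let $\mathcal C$ be a set of at most $a$ arms, each with its own qubits. In a *step of degree $d$*, every arm applies $V_p$ or $V_p^\dagger$, with $\deg p\le d$, to two of its qubits. The application is controlled by a computational-basis condition on the arm's other qubits. An arm is *active* if its condition holds.

**Lemma 2.** *For each integer $R\ge1$, there is a unitary that uses $O(dJ(R+a/m))$ queries and agrees with the step on the subspace where at most $R$ arms are active.*

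We call this running the step *with cap $R$*. The set of active arms may be in superposition, although the queried sets are classical.

**Threshold subroutine (`Sieve`).** This subroutine compares all arms of $\mathcal C$ with a threshold $\nu$ at once. Each arm runs a circuit with about $N$ calls, during which an arm at distance $x$ below $\nu$ is active with probability about $(Nx)^{-2}$. Accordingly, define the *load*

$$W(\nu,N)=\sum_{k\in\mathcal C}\min\Big\{1,\frac{16}{N^2(\nu-\mu_k)_+^2}\Big\},$$

where an arm with $\mu_k\ge\nu$ contributes $1$.

**Lemma 3** (Performance of `Sieve`). *Let $|\mathcal C|\le a$, and let $\ell\ge J$ and $R\ge6\ell$ be integers. For $\nu\in\mathbb R$, $w>0$ and $N\ge16/w$, there is a procedure* `Sieve`$(\mathcal C,\nu,w,N)$ *that aborts or returns a subset of $\mathcal C$. It always uses*

$$O\Big(J^6\Big[N\Big(R+\frac am\Big)+\frac{\ell(1+a/m)}w\Big]\Big)\tag{3}$$

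*queries. With probability at least $1-e^{-\ell}$, both of the following hold.*

1. *If it returns a set, that set contains every $k\in\mathcal C$ with $\mu_k\ge\nu+w$ and no $k$ with $\mu_k\le\nu-w$.*
2. *If $W(\nu,N)\le R/4$, it does not abort.*

A call is *good* if both statements hold.

**Elimination subroutine (`Shrink`).** Algorithm 1 locates the largest mean and removes the arms well below it. An abort can mislead the binary search, so Line 6 checks the resulting threshold before any arm is removed.

**Algorithm 1** `Shrink`$(\mathcal C,w,N)$, with parameters $a,R,\ell$

1. $[y,z]\leftarrow[0,1]$.
2. **While** $z-y>4w$:
3. $\quad\nu\leftarrow(y+z)/2$ and $v\leftarrow(z-y)/4$.
4. $\quad$**If** `Sieve`$(\mathcal C,\nu,v,\min\{N,16K/v\})$ returns $\emptyset$, **then** $z\leftarrow\nu+v$,
5. $\quad$**else** $y\leftarrow\nu-v$.
6. $\mathcal C_1\leftarrow$ `Sieve`$(\mathcal C,y-w,w,N)$.
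7. $\mathcal C_2\leftarrow$ `Sieve`$(\mathcal C,y-3w,w,N)$.
8. **If** Lines 6 and 7 did not abort and $\mathcal C_1\ne\emptyset$, **return** $\mathcal C_2$. **Otherwise return** $\mathcal C$.

**Lemma 4** (Performance of `Shrink`). *Under the parameter conditions of Lemma 3,* `Shrink` *costs $O(J)$ times (3). Suppose that $1\in\mathcal C$ and all its calls are good. Then the output contains arm 1. If in addition some rank $b\ge2$ satisfies*

$$w\le\frac{\Delta_b}{14},\qquad R\ge8b,\qquad N^2R\ge512\sum_{k\in\mathcal C}\Delta_{\max(k,b)}^{-2},\tag{4}$$

*then the output is contained in $\{1,\dots,b-1\}$.*

### 3.2 Algorithm Design

`Q-Sieve` runs in phases with doubling budgets. Each phase restarts from all arms and tries to halve the candidate set repeatedly. The best target rank is unknown, so every power of two is tried.

**Algorithm 2** `Q-Sieve`$(K,m,\delta)$

1. **For** $i=1,2,\dots$:
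2. $\quad B\leftarrow2^i$, $\ \ell\leftarrow\ell_i:=\lceil L+J+\log(10J^2i^3)\rceil$, $\ \mathcal C\leftarrow$ all arms.
3. $\quad$**For** $a=2^{J-1},2^{J-2},\dots,2$:
4. $\qquad$**For** $\hat b=2,4,\dots,a$:
5. $\qquad\quad R\leftarrow8(\hat b+\ell+\lceil a/m\rceil)$, $\ N\leftarrow B/R$, $\ w\leftarrow\max\{16/N,\ \ell(1+a/m)/B\}$.
6. $\qquad\quad\mathcal C\leftarrow$ `Shrink`$(\mathcal C,w,N)$.
7. $\qquad$**If** $|\mathcal C|>a/2$, start the next phase.
8. $\quad$**If** $|\mathcal C|=1$, output its element and stop.

### 3.3 Query Complexity Upper Bound

**Theorem 1** (Upper bound for `Q-Sieve`). *Let $L'=L+J+\log\log(3/\Delta_2)$. On every instance and for every labeling, with probability at least $1-\delta$,* `Q-Sieve` *outputs the best arm after*

$$O(J^9\,\Gamma_{L'})$$

*queries. Its expected number of queries obeys the same bound.*

The quantity $\Gamma_L$ increases with $L$, and $\Gamma_{\lambda L}\le\lambda\Gamma_L$ for $\lambda\ge1$. Hence $\Gamma_{L'}\le(L'/L)\Gamma_L$, and the bound is $\tilde O(\Gamma_L)$.

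### 3.4 Query Complexity Lower Bound

**Theorem 2** (Lower bound for all algorithms). *Fix an instance with means in $[1/4,3/4]$, and run any $\delta$-correct algorithm on a uniformly random relabeling of it. If the algorithm stops within $T$ queries with probability at least $9/10$, then*

$$T=\Omega\big(\Gamma_L/J^{5/2}\big).$$

*The same bound holds for its expected number of queries.*

Thus, on each such instance, `Q-Sieve` is within a factor $O(J^{23/2}L'/L)$ of every $\delta$-correct algorithm, even one designed for that multiset of means. Averaging over labelings is necessary, as the last example below shows.

## 4 Comparison with Earlier Bounds

**Worst case.** The quantity $\Gamma_L$ is nonincreasing in each gap. If all gaps equal $\Delta$, then $H(a,b)=a/\Delta^2$, and (1) is attained at $a=K$, $b=2$. This gives the following.

**Corollary 1.** *For $\Delta\le1/2$, the worst-case query complexity over instances with $\Delta_2\ge\Delta$ is*

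$$\tilde\Theta\left(\frac1\Delta\Big(\frac K{\sqrt m}+\sqrt{KL}+\frac{KL}m\Big)\right).$$

For $L\le\min\{\sqrt m,K/m\}$, this is the same as at constant confidence. For $L\ge m$ it is $\tilde\Theta(KL/(m\Delta))$. The speedup over the weak oracle is then $m$, where the earlier bound gave $\sqrt m$.

In the next two examples, $K=m^2$, $\mu_1=3/4$ and $\delta=1/20$.

**Regrouping can gain $\sqrt m$.** Let $\Delta_k=\Delta:=m^{-2}$ for $k\le m$ and $\Delta_k=1/2$ for $k>m$. Choosing $b=2$ for $a\le m$ and $b=a$ for $a>m$ gives $\Gamma_L=O(\sqrt m/\Delta)$. Under a random labeling, each block of a fixed partition contains one of the top $m$ arms with probability at least $1-1/e$. So $\Phi(\mathfrak B)=\Omega(m/\Delta)$ on average.

**The best partition can be out of reach.** Let $\Delta_k=\max(k,m)/(2K)$ and take $a=K$. If $b\ge m$, then $bH(K,b)\ge b^2/\Delta_b^2=4K^2$. If $b<m$, then $(K/m)H(K,b)\ge m^2/\Delta_m^2=4K^2$. Hence $\Gamma_L\ge2K$.

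Since $\sum_k\Delta_k^{-1}=O(K\log m)$, the constrained oracle has at most a polylogarithmic advantage over the weak oracle here. Yet the partition into consecutive ranks has $\Phi=O(K\log m/\sqrt m)$, and the earlier general lower bound is only of order $K/\sqrt m$.

## 5 Conclusion

The query complexity of BAI with the $m$-constrained oracle is $\tilde\Theta(\Gamma_L)$, and one algorithm attains it without knowing the gaps. We have not optimized the logarithmic factors, and a characterization up to constants remains open. Our algorithm keeps polynomially many qubits coherent across queries to different sets. We do not know whether a small workspace suffices.

# Appendix

Appendix A constructs the quantum subroutines. Appendix B proves the upper bound, and Appendix C proves the lower bound.

## A Extended Algorithm Details

### A.1 Proof of Lemma 2

Let $s=\max\{16R,\lceil a/m\rceil\}$ and $u=\lceil a/s\rceil\le m$. Pad $\mathcal C$ with dummies to $su$ elements. Take $2J+2$ independent uniform partitions into $s$ parts of size $u$, and delete the dummies. This gives a list of $O(J(R+a/m))$ sets, each of size at most $m$.

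Fix $\mathcal X\subseteq\mathcal C$ of size $j\le R$, and place its elements one at a time in one partition. After $i$ placements, the next element enters an occupied part with probability at most

$$\frac{i(u-1)}{su-i}\le\frac is\le\frac1{16}.$$

So fewer than $j/2$ parts meet $\mathcal X$ with probability at most $2^j16^{-j/2}=2^{-j}$. If fewer than $j$ sets of the whole list meet $\mathcal X$, this must happen in at least $2J+1$ partitions. The probability that it does so for some $\mathcal X$ is at most

$$\sum_{j\ge1}K^j(2J+2)2^{-j(2J+1)}\le\frac{2J+2}{2^{J+1}-1}<1.$$

Fix a list for which it happens for no $\mathcal X$. By Hall's theorem, any $R$ or fewer arms can be matched to distinct entries of the list that contain them.

Reversibly compute the active set and such a matching, using the empty matching if more than $R$ arms are active. Then go through the nonempty sets $\mathcal S$ of the list. If an arm is matched to $\mathcal S$, load its index, swap in its two target qubits, run $V_p$ or $V_p^\dagger$ using $O^{(\mathcal S)}$, and swap back. If none is matched, use any index in $\mathcal S$ and switch off the non-query gates, so that the queries cancel in pairs. Finally uncompute the indices, the matching and the active set. Each set costs $2d$ queries. ∎

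### A.2 A circuit that is rarely active

Fix the parameters of Lemma 3. For $0\le j<J$, let $f_j$ be an $n^{-7}$-ramp on $[\nu-2^{J-j}/N,\ \nu]$. Let $M_0$ be the rotation by $\pi/(2n)$, and put

$$M_{j+1}=M_j\begin{pmatrix}1&0\\0&f_j(\mu)\end{pmatrix}M_j,\qquad\beta_j(\mu)=\langle1|M_j|0\rangle .$$

Each $M_j$ is a contraction whose entries are real polynomials in $\mu$.

The circuit $Z_j$ implements $M_j$ on a *probe* qubit. Each factor $M_0$ rotates the probe. Each factor $\operatorname{diag}(1,f_i)$ is a step that applies $V_{f_i}$ to two fresh ancillas, on the condition that the probe is $1$ and all earlier ancillas are $0$. The component with all ancillas $0$ evolves by the matrix product. An arm is *flagged* if a final measurement finds probe $1$ and all ancillas $0$. This has probability $\beta_j^2$.

The *activity* of an arm at a step is the norm of the component of its state in which it is active.

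**Lemma 5.**

1. *On input $|0\rangle$, the activity at every step of $Z_j$ is at most $\sum_{i<j}|\beta_i|$.*
2. *If $x=\nu-\mu>0$, then $|\beta_j|\le\max\{2/n,\ 4/(Nx)\}$ for all $j\le J$.*
3. *If $\mu\ge\nu$, then $\beta_J\ge1-n^{-6}$.*
4. *$Z_j$ has fewer than $n$ steps, of total degree $O(NJ^2)$.*

*Proof.* (1) Use induction on $j$. The first copy of $Z_j$ in $Z_{j+1}$ is covered by the hypothesis, and the middle step has activity $|\beta_j|$. The all-zero-ancilla component entering the second copy is $\gamma|0\rangle+f_j\beta_j|1\rangle$ with $|\gamma|\le1$. By linearity and contractivity, every later activity is at most $\sum_{i<j}|\beta_i|+|\beta_j|$.

(2) We have $\beta_{j+1}=\beta_j\big(\langle0|M_j|0\rangle+f_j\langle1|M_j|1\rangle\big)$, so $|\beta_{j+1}|\le(1+f_j)|\beta_j|$. Also $f_j\le n^{-7}$ unless $2^j<n/(Nx)$. The number $j_0$ of exceptional indices satisfies $2^{j_0}\le\max\{1,2n/(Nx)\}$. Hence

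$$|\beta_j|\le\frac\pi{2n}\,2^{j_0}(1+n^{-7})^J\le\frac2n\,2^{j_0}.$$

(3) Replacing every $f_j$ by $1$ turns $M_J$ into the rotation by $\pi/2$, and changes it by at most $n\cdot n^{-7}$ in norm.

(4) The ramp $f_i$ occurs at most $2^{J-1-i}$ times and has degree $O(JN2^{i-J})$. ∎

### A.3 Raising the confidence

Set $P_0=\beta_J^{4J}$ and $\eta_0=n^{-4}$. For $1\le r\le J$, set $\eta_r=n^{-4}\exp(-\ell\,2^{r-J})$. For $0\le r\le J$, set $x_r=\frac w2(1+r/J)$.

Let $g_r$ and $h_r$ be $(\eta_r/2)$-ramps on $[\nu-x_r,\nu-x_{r-1}]$ and $[\nu+x_{r-1},\nu+x_r]$ respectively, and define

$$P_r=h_r+(1-h_r)\,g_r\,P_{r-1}.$$

Each $P_r$ maps $[0,1]$ into $[0,1]$, and

$$P_r\le\eta_r\ \text{ for }\mu\le\nu-x_r,\qquad P_r\ge1-\eta_r\ \text{ for }\mu\ge\nu+x_r.\tag{5}$$

For $r=0$, this follows from parts 2 and 3 of Lemma 5, since $x_0\ge8/N$ and $4J\le n^2$. For $r\ge1$, it follows from $h_r\le P_r\le h_r+g_r$. Next,

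$$P_r-P_{r-1}=h_r(1-P_{r-1})-(1-h_r)(1-g_r)P_{r-1}.$$

At each $\mu$, one of $h_r$ and $1-P_{r-1}$ is at most $\eta_{r-1}$, and so is one of $1-g_r$ and $P_{r-1}$. Both products therefore lie in $[0,\eta_{r-1}]$. Thus $p_r=(P_r-P_{r-1})/\eta_{r-1}$ satisfies $|p_r|\le1$ on all of $[0,1]$. Summing the degrees of the ramps and using $1/w\le N$ gives

$$\deg p_r=O\big(NJ^3+J\ell\,2^{r-J}/w\big).\tag{6}$$

Define a single-arm circuit $V$ as follows. It prepares a selector register, runs the selected branch, and undoes the preparation.

- Branch $0$ has squared amplitude $1/2$. It runs $4J$ copies of $Z_J$ on separate qubits and flips their probes.
- Branch $r\in\{1,\dots,J\}$ has squared amplitude $\eta_{r-1}/2$. It is the single step $V_{p_r}$.
- A last branch carries the remaining amplitude and flips a spare qubit.

Then

$$\alpha:=\langle0|V|0\rangle=\tfrac12P_0+\tfrac12\sum_{r=1}^J(P_r-P_{r-1})=\tfrac12P_J .$$

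Let $E=I-2|0\rangle\langle0|$ act on all qubits of the arm. Direct expansion gives

$$\langle0|VEV^\dagger EV|0\rangle=4\alpha^3-3\alpha=-\tfrac12\big(3P_J-P_J^3\big).\tag{7}$$

By (5), the square of (7) is at most $2\eta_J$ if $\mu\le\nu-w$, and at least $1-2\eta_J$ if $\mu\ge\nu+w$.

### A.4 The procedure `Sieve` and proof of Lemma 3

Steps of the circuits $Z_j$, including those in branch $0$, are run with cap $R_0=100J^2R$. The step of branch $r\ge1$ is run with cap $R_r=12\min\{\ell,2^{J-r+1}\}$. Every run below uses fresh qubits.

1. *Load tests.* For $j=0,\dots,J$ in order, run $Z_j$ on all arms of $\mathcal C$ and measure. Abort if more than $2R$ arms are flagged.
2. *Final run.* Run $VEV^\dagger EV$ on all arms of $\mathcal C$. Return the arms whose qubits all measure $0$.

**Query Complexity.** By Lemmas 2 and 5, the tests and branch $0$ cost $O(NJ^3\cdot J(R_0+a/m))$. We have $R_r\le2R$ and $R_r\le24\cdot2^{J-r}$. By (6), branch $r$ therefore costs

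$$O\big(J^4N(R+a/m)+J^2\ell(1+a/m)/w\big).$$

Summing over $r$ gives (3).

**Correctness.** Call a run *ideal* if it has no caps. In an ideal run the arms are in a product state, so the number of active arms at a step is a sum of independent indicators. Put $\Lambda_j=\sum_{k\in\mathcal C}\beta_j(\mu_k)^2$.

*Step 1. The effect of the caps.* Suppose that at every step of an ideal run, the cap is exceeded with probability at most $e^{-12\ell}$. Capping one step then changes the state by at most $2e^{-6\ell}$ in norm. A run has at most $12Jn\le e^{3\ell}$ steps. By telescoping, the real and ideal outcome distributions are within $2e^{-3\ell}$ in total variation. We then call the run *accurate*.

*Step 2. Test $j$ is accurate if $\Lambda_i\le4R$ for all $i<j$.* By Lemma 5(1) and Minkowski's inequality, the mean number of active arms is at most

$$\Big(\sum_{i<j}\sqrt{\Lambda_i}\Big)^2\le4J^2R.$$

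By (2), the cap is exceeded with probability at most $2^{-R_0}\le e^{-12\ell}$.

*Step 3. The final run is accurate if $\Lambda_i\le4R$ for all $i\le J$.* Fix an arm and let $|\phi\rangle=V^\dagger|0\rangle$. The three passes go through the intermediate states of $V$ on the respective inputs

$$|0\rangle,\qquad|0\rangle-2\alpha|\phi\rangle,\qquad(4\alpha^2-1)|0\rangle-2\alpha|\phi\rangle,$$

with the second pass in reverse order. A step does not alter its own condition, so its activity is the same in both directions. Note that $0\le2\alpha\le1$ and $2\alpha=P_J\le|\beta_J|+J\eta_0$.

The activity at a step of branch $0$ is thus at most $\sum_{i\le J}|\beta_i|+J\eta_0$. The mean number of active arms is at most

$$\big(2(J+1)\sqrt R+\sqrt KJ\eta_0\big)^2\le16J^2R\le R_0/6,$$

and (2) applies as in Step 2.

Now consider branch $r\ge1$. On each of the inputs $|0\rangle$ and $|\phi\rangle$, its activity is $\sqrt{\eta_{r-1}/2}$. For $|\phi\rangle$, this is seen by running $V$ backward from $|0\rangle$. So in every pass an arm is active with probability at most $2\eta_{r-1}$. By (2), the cap is exceeded with probability at most $(2K\eta_{r-1})^{R_r}$.

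For $r\ge2$ we have $2K\eta_{r-1}\le\exp(-1-\ell2^{r-1-J})$, so this probability is at most $e^{-12\ell}$. For $r=1$, either $R_1=12\ell$ and we use $2K\eta_0\le e^{-1}$, or $R_1>K$ and the cap is never exceeded.

*Step 4. Statement 1.* Suppose first that all $\Lambda_j\le4R$. By (7) and Step 3, the final run misclassifies some arm with probability at most $2K\eta_J+2e^{-3\ell}\le e^{-\ell}/2$.

Otherwise, let $j$ be the first index with $\Lambda_j>4R$. Test $j$ is accurate by Step 2. By (2), it fails to abort with probability at most $e^{-R/2}+2e^{-3\ell}\le e^{-\ell}/2$.

*Step 5. Statement 2.* If $W(\nu,N)\le R/4$, then Lemma 5(2) gives $\Lambda_j\le R/4+4K/n^2\le R/3$ for all $j$. All tests are then accurate. By (2), some test aborts with probability at most $(J+1)(2^{-2R}+2e^{-3\ell})\le e^{-\ell}/2$. ∎

## B Upper Bound Proofs

### B.1 Proof of Lemma 4

**Query Complexity.** Each iteration multiplies $v$ by $3/4$, and $v>w\ge16/N$ throughout the loop. So every call meets the conditions of Lemma 3, and $\sum1/v=O(1/w)$. Only $O(J)$ iterations have $16K/v>N$. Over the other iterations, the values $16K/v$ sum to $O(N)$. The total is $O(J)$ times (3).

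**Correctness.** If $\mathcal C_1\ne\emptyset$, some arm has mean above $y-2w$. Then so does arm 1, and $1\in\mathcal C_2$. This proves the first claim.

Now assume (4). If $\nu\ge\mu_1-7w$, then $\nu-\mu_k\ge\Delta_k/2$ for all $k\ge b$. Hence

$$W(\nu,N)\le b+\frac{64}{N^2}\sum_{k\in\mathcal C}\Delta_{\max(k,b)}^{-2}\le\frac R4 .\tag{8}$$

We claim that the loop maintains $\mu_1\in[y,z]$. If a call returns $\emptyset$, then $\mu_1<\nu+v$, which justifies Line 4.

If $\mu_1\le\nu-v$, then $W(\nu,N)\le R/4$ by (8), and $W(\nu,16K/v)\le1\le R/4$ directly. The call therefore does not abort, and it returns $\emptyset$. So Line 5 is reached only if $\mu_1>\nu-v$, which proves the claim.

After the loop, $\mu_1-4w\le y\le\mu_1$. By (8), Lines 6 and 7 do not abort, and $1\in\mathcal C_1$. Every arm of $\mathcal C_2$ has mean above $y-4w\ge\mu_1-8w>\mu_b$. ∎

### B.2 Proof of Theorem 1

**Correctness.** Line 7 of Algorithm 2 ensures $|\mathcal C|\le a$ in every call. In phase $i$ we have $w\ge2^{-i}$, so the phase makes at most $J^2(3i+2)\le5J^2i$ calls to `Sieve`. They are all good except with probability $5J^2i\,e^{-\ell_i}\le\delta/(2i^2)$. These probabilities sum to less than $\delta$. By Lemma 4, a phase with only good calls never removes arm 1.

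**Query Complexity.** With the parameters of Line 5, the bracket in (3) is $O(B)$. Each `Shrink` costs $O(J^7B)$, so phase $i$ always costs $O(J^92^i)$.

We show that a phase with only good calls stops if $B\ge C\,\Gamma_\ell$, for a large constant $C$. Consider the round with parameter $a$. If $|\mathcal C|\le a/2$ at its start, there is nothing to prove. Otherwise $a'=a/2+1$ lies in $[2,K]$.

Let $b\le a'$ attain the inner minimum of (1) for $a'$, with $\ell$ in place of $L$. Consider the iteration with $b\le\hat b<2b$. There $8b\le R=O(b+\ell+a'/m)$. Since $b/\Delta_b\le\sqrt{bH(a',b)}$, the three quantities

$$\sqrt{R\,H(a',b)},\qquad R/\Delta_b,\qquad\ell(1+a/m)/\Delta_b$$

are all $O(\Gamma_\ell)$. Moreover $\sum_{k\in\mathcal C}\Delta_{\max(k,b)}^{-2}\le2H(a',b)$, because $|\mathcal C|\le2a'$ and the terms are nonincreasing in $k$.

We have $N^2R=B^2/R$ and $w=\max\{16R,\ \ell(1+a/m)\}/B$. So (4) holds for large $C$, and at most $b-1\le a/2$ arms remain. After the last round only arm 1 remains.

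It remains to find when $2^i\ge C\,\Gamma_{\ell_i}$. Let $i_1=\lceil\log_2\Gamma_{L'}\rceil$. Taking $b=2$ in (1) gives $\Gamma_{L'}=O(KL'/\Delta_2)$, so $\log i_1=O(L')$. For $i=i_1+t$ we get $\ell_i=O(L'\log(2+t))$, and therefore

$$\Gamma_{\ell_i}=O\big(\log(2+t)\big)\,\Gamma_{L'},\qquad\text{while}\qquad2^i\ge2^t\,\Gamma_{L'} .$$

The condition thus holds for all $t\ge t_0$, where $t_0$ is an absolute constant. With probability at least $1-\delta$, the algorithm outputs arm 1 by phase $i_1+t_0$, at total cost $O(J^9\Gamma_{L'})$.

From that phase on, each phase fails to stop with probability at most $\delta/2\le1/40$, while the cost bound only doubles. This gives the bound on the expectation. ∎

## C Lower Bound Proofs

### C.1 Preliminaries

We use three known facts.

- *Bernstein's inequality.* If $F$ is a finite linear combination of functions $e^{i\omega z}$ with real $|\omega|\le\sigma$, and $|F|\le1$ on $\mathbb R$, then $|F^{(d)}|\le\sigma^d$ on $\mathbb R$.
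- *Chebyshev's inequality for polynomials.* A real polynomial $G$ of degree less than $d$ satisfies $|G(0)|\le6^{d-1}\max_{[1,2]}|G|$.
- *Approximate degree of OR* (Buhrman et al. 1999; see de Wolf 2008, Theorem 1). For $2^{-s}\le\varepsilon\le1/3$, a real polynomial within $\varepsilon$ of OR on $\{0,1\}^s$ has degree $\Omega(\sqrt{s\log(1/\varepsilon)})$.

Take an algorithm as in Theorem 2, with $T$ an integer. Let it first relabel the arms uniformly at random, so that its behavior is equivariant under permutations of the instance. Stop it without output if it attempts more than $T$ queries, and pad shorter runs with queries to $\mathcal S=\emptyset$. It remains $\delta$-correct. On our instance, now labeled by rank, it outputs arm 1 with probability at least $0.85$.

The angles $\theta_k$ lie in $[\pi/6,\pi/3]$, so $|\theta_j-\theta_k|\le2|\mu_j-\mu_k|$.

Purify the algorithm, keeping its classical record in a register. Let $|\psi_t\rangle$ be the state before query $t$. Let $\Pi_k$ project onto the event that the current set contains $k$ and the index register holds $k$. Define

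$$\tau_k=\text{the number of queries whose set contains }k,\qquad q_k=\sum_{t}\|\Pi_k\psi_t\|^2 .$$

The count $\tau_k$ is a random variable determined by the classical record, and the weight $q_k$ is a number. They satisfy

$$\sum_kq_k\le T,\qquad\sum_k\tau_k\le mT,\qquad\tau_k\le T,\qquad q_k\le\mathbb E\tau_k.\tag{9}$$

**Lemma 6.** *Run one algorithm on angles $\theta$ and $\theta'$, with weights $q_k$ and $q_k'$. Every event $\mathcal E$ determined by the classical record satisfies*

$$\big|\Pr\nolimits_\theta(\mathcal E)-\Pr\nolimits_{\theta'}(\mathcal E)\big|^2\le2\sum_k|\theta_k-\theta_k'|\sqrt{q_kq_k'}.$$

*Proof.* Let $O$ and $O'$ be the two purified query operators. Then $O^\dagger O'-I$ commutes with each $\Pi_k$, has norm at most $|\theta_k-\theta_k'|$ on its range, and vanishes off these ranges. So query $t$ changes the inner product of the two states by at most

$$\sum_k|\theta_k-\theta'_k|\,\|\Pi_k\psi_t\|\,\|\Pi_k\psi'_t\|.$$

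Sum over $t$ and apply Cauchy–Schwarz. Finally, the squared trace distance of the final states is $1-|\langle\psi|\psi'\rangle|^2\le2|1-\langle\psi|\psi'\rangle|$. ∎

### C.2 Preliminary Lower Bounds

**Lemma 7.** *If $k\ge2$ and $\Pr(\tau_k\le D)\ge1/2$, then $q_kD=\Omega(\Delta_k^{-2})$ and $D=\Omega(L/\Delta_k)$.*

*Proof.* Make the algorithm stop without output just before $\tau_k$ would exceed $D$. Let $F(z)$ be the probability that it outputs arm 1 when $\theta_k$ is replaced by $\theta_k+z(\theta_1-\theta_k)$. Then $0\le F\le1$ on $\mathbb R$ and $F(0)\ge0.35$. For $1<z<2$, the new angle lies in $(\theta_1,\pi/2)$, so arm $k$ is best. By continuity, $F\le\delta$ on $[1,2]$.

The weight of arm $k$ is at most $q_k$ at $z=0$ and at most $D$ at $z=1$. Lemma 6 gives $0.3^2\le4\Delta_k\sqrt{q_kD}$, which is the first claim.

Along each classical record, at most $D$ queries depend on $\theta_k$. The unnormalized final state is thus a trigonometric polynomial in $\theta_k$ of degree at most $D$. Summing squared norms over records shows that $F$ has frequencies at most $\sigma=4D\Delta_k$.

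Let $d=\lceil L/4\rceil$, and let $G$ be the Taylor polynomial of $F$ at $0$ of degree $d-1$. By Bernstein's inequality, $|F-G|\le(2e\sigma/d)^d$ on $[0,2]$. By Chebyshev's inequality,

$$0.35\le G(0)\le6^{d-1}\big(\delta+(2e\sigma/d)^d\big)\le\sqrt\delta+(12e\sigma/d)^d .$$

Since $\sqrt\delta<0.23$, we get $12e\sigma/d\ge0.12$. Hence $\sigma=\Omega(L)$. ∎

**Lemma 8.** *For every $k\ge2$, $T=\Omega(\sqrt{kL}/\Delta_k)$.*

*Proof.* Lemma 7 with $D=T$ gives $T=\Omega(L/\Delta_k)$. So we may assume $k\ge CL$ for a large constant $C$.

For $y=(y_2,\dots,y_k)$, let $F(y)$ be the probability of outputting arm 1 when each $\theta_j$, $2\le j\le k$, is replaced by $\theta_j+\frac32y_j(\theta_1-\theta_j)$. Then $F(0)\ge0.85$. At every other Boolean point, arm 1 is not best, so $F\le\delta$. If there is a tie for the best arm, this follows by continuity.

The output probability is a trigonometric polynomial of total degree at most $2T$ in the angles. For Boolean $y$, the function $z\mapsto F(zy)$ therefore has frequencies at most $\sigma=6T\Delta_k$.

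Let $d=\lceil e^2\sigma+L\rceil$, and let $G$ be the multivariate Taylor polynomial of $F$ at $0$ of degree $d-1$. Bernstein's inequality along each such line gives

$$|F(y)-G(y)|\le(e\sigma/d)^d\le e^{-d}\le\delta.$$

So $1-G/F(0)$ is within $3\delta$ of OR on $k-1$ bits, and $2^{-(k-1)}\le3\delta\le1/3$. Thus $d=\Omega(\sqrt{kL})$. For large $C$, this forces $\sigma=\Omega(\sqrt{kL})$. ∎

### C.3 Proof of Theorem 2

Fix $a\in\{2,\dots,K\}$. We find $b\le a$ for which the expression in braces in (1) is $O(J^{5/2}T)$.

The idea is that some arm among the top $a$ is seldom included in a query. We pass this property to harder and harder arms, for as long as the algorithm cannot afford to tell them apart.

**Step 1. Choose representatives.** Let $c_i=\lceil a/2^i\rceil$ for $i=0,1,\dots$, ending at the first term equal to $2$. There are at most $J$ terms, and $c_{i+1}\ge c_i/2$. By (9) and averaging, there is an arm $r_i\in\{2,\dots,c_i\}$ with

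$$q_{r_i}+\frac{\mathbb E\tau_{r_i}}m\le\frac{2T}{c_i-1}\le\frac{4T}{c_i}.\tag{10}$$

Let $D=\min\{T,16mT/a\}$ and $\pi_i=\Pr(\tau_{r_i}\le D)$. Then $\pi_0\ge3/4$ by Markov's inequality, and

$$D(1+a/m)\le17T.\tag{11}$$

Put $Y_i=\max_{j\le i}c_j/\Delta_{c_j}^2$. The ranks up to $c_i$ contribute at most $Y_i$ to $H(a,c_i)$. So does each range $(c_j,c_{j-1}]$ with $1\le j\le i$, since it has at most $c_j$ elements. Hence

$$H(a,c_i)\le JY_i.\tag{12}$$

Let $i^*$ be the first index with $c_iY_i\le(800J^2T)^2$, or the last index if there is none. Set $b=c_{i^*}$ and $Y=Y_{i^*}$.

**Step 2. Show that $\pi_i\ge1/2$ for all $i\le i^*$.** Let $i<i^*$, and let $j\le i$ attain the maximum in $Y_i$. Put $u=r_{i+1}$ and $v=r_j$. Both have rank at most $c_j$, so $|\theta_u-\theta_v|\le2\Delta_{c_j}$.

Let $\theta'$ be the instance with arms $u$ and $v$ exchanged. By equivariance, $q'_u=q_v$, $q'_v=q_u$, and $\Pr_{\theta'}(\tau_u\le D)=\pi_j$. Lemma 6 and (10) give

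$$|\pi_{i+1}-\pi_j|^2\le8\Delta_{c_j}\sqrt{\frac{8T}{c_i}\cdot\frac{4T}{c_j}}\le\frac{46\,T}{\sqrt{c_iY_i}}\le\frac1{16J^2}.$$

By induction, $\pi_i\ge3/4-i/(4J)\ge1/2$ for all $i\le i^*$.

**Step 3. Combine the bounds.** Lemma 7 now applies to every $r_j$ with $j\le i^*$, and $\Delta_{r_j}\le\Delta_{c_j}$. Its first claim and (10) give $c_j/\Delta_{c_j}^2=O(TD)$. Its second claim, for $j=i^*$, gives $L/\Delta_b=O(D)$. With (11),

$$(1+a/m)\,Y=O(T^2),\qquad\frac{L(1+a/m)}{\Delta_b}=O(T).$$

Lemma 8 gives $LY=O(T^2)$. Finally, $bY=O(J^4T^2)$. This holds either by the choice of $i^*$, or because $b=2$ and $Y=O(T^2)$. By (12),

$$\sqrt{\Big(b+L+\frac am\Big)H(a,b)}+\frac{L(1+a/m)}{\Delta_b}=O\big(J^{5/2}T\big).$$

Since $a$ was arbitrary, $\Gamma_L=O(J^{5/2}T)$.

An algorithm with expected cost $Q$ stops within $10Q$ queries with probability at least $9/10$. This gives the statement about the expectation. ∎
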